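# On the Uniqueness of L-convexity among Coercive Cost Functions with a Transitive Symmetry Group

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\Gamma$ be a finite family of nonnegative integer-valued cost functions on an arbitrary set of labels. Assume that $\Gamma$ is invariant under a transitive group of permutations of the labels and contains a coercive function of two variables. We prove that the sums of members of $\Gamma$ obey a separation theorem if and only if $\Gamma$ is L-convex in suitable coordinates. That is, the labels contain a copy of $\mathbf{Z}^r$ on which every member splits into $r$ L-convex functions, and elsewhere it dominates their convex extension. In all other cases minimizing the sums is NP-hard. No lattice, order or commutativity is assumed. For groups with finitely many orbits we obtain a similar structure on $\mathbf{Z}^r\times T$ with $T$ finite. This yields a P versus NP-hard dichotomy for coercive periodic families on $\mathbf{Z}^d$ with efficiently computable members.

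**Keywords:** L-convexity, discrete separation, symmetry, valued constraint satisfaction.

**AMS Classifications:** 90C10; 90C25, 90C27, 68Q25.

## 1 Introduction

Several notions of convexity have been proposed for functions of integer variables. Favati and Tardella [8] arrived at submodular integrally convex functions as a class that can be minimized in polynomial time. Murota [16] arrived at L-convex functions as a class with a duality theory. Fujishige and Murota [9] found that the two classes are the same. Later work has varied the rounding of midpoints [15, 17] and the underlying space [10, 11, 13].

A function $g:\mathbf{Z}^k\to\mathbf{Z}\cup\{+\infty\}$ with nonempty effective domain is *L-convex* if

$$g(p)+g(q)\ge g(p\vee q)+g(p\wedge q),\qquad g(p+\mathbf{1})=g(p),\qquad p,q\in\mathbf{Z}^k .$$

Here we use the normalization of [9]. The piecewise-convex extension of such a function is its Lovász extension on each unit cube, namely

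$$\overline g(b)=\int_0^1 g(\lfloor b+\theta\mathbf{1}\rfloor)\,d\theta,\qquad b\in\mathbf{R}^k. \tag{1.1}$$

We shall use the following two theorems.

**Theorem 1.1 (Fujishige–Murota [9], Murota [16])** *A function $g(p_1,\dots,p_n)$ is submodular and integrally convex exactly when $\tilde g(p_0,\dots,p_n)=g(p_1-p_0,\dots,p_n-p_0)$ is L-convex. If $g$ is L-convex, then $\overline g$ is convex, is polyhedral on each unit cube, and*

$$g(p)+g(q)\ge g\left(\left\lceil\frac{p+q}{2}\right\rceil\right)+g\left(\left\lfloor\frac{p+q}{2}\right\rfloor\right). \tag{1.2}$$

□

**Theorem 1.2 (Murota [16]; see [9, Theorem 3.4])** *If $g,g'$ are L-convex and $\gamma=\min(g+g')$ is finite, then $g(p)\ge\alpha+\langle y,p\rangle\ge\gamma-g'(p)$ for some $\alpha\in\mathbf{Z}$, $y\in\mathbf{Z}^k$ and all $p\in\mathbf{Z}^k$.* □

It is natural to ask whether the two approaches had to meet. L-convex functions can be added, their variables can be identified, and they single out no particular value of a variable. Is there another class with these features, on $\mathbf{Z}$ or on any other discrete space, that has a separation theorem or an efficient minimization algorithm?

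To make the question precise, let $D$ be a nonempty set of *labels*. Let $\Gamma$ be a finite set of functions $f:D^k\to\mathbf{Z}_+\cup\{+\infty\}$ with nonempty effective domains, where $k\ge1$ depends on $f$. An *instance* is a function

$$F(x)=\sum_{j=1}^m w_jf_j(x_{s_j}),\qquad x\in D^n. \tag{1.3}$$

Here $m\ge0$, $f_j\in\Gamma$, $w_j$ is a positive integer, and $s_j$ is a tuple of indices, possibly with repetitions; we write $x_s=(x_{s(1)},\dots,x_{s(k)})$. The problem $\mathrm{MIN}(\Gamma)$ is to compute $\min F$ from (1.3).

The *linear relaxation* of (1.3) minimizes $\sum_j w_j\mathbf{E}_{\lambda_j}[f_j]$. Its unknowns are finitely supported probability distributions $\mu_1,\dots,\mu_n$ on $D$ and $\lambda_j$ on the arguments of $f_j$, such that the $l$th marginal of $\lambda_j$ is $\mu_{s_j(l)}$. The relaxation is *exact* if its infimum equals $\min F$.

**Theorem 1.3 (Thapper–Živný [18]; see also [14])** *If $D$ is finite and all members of $\Gamma$ are finite-valued, then the linear relaxation is exact for every instance, or else $\mathrm{MIN}(\Gamma)$ is NP-hard.* □

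On finite sets the tractable families are very diverse. They include, for example, the submodular functions on any lattice.

On infinite sets, classifications have been obtained for particular label structures. Bodirsky, Dalmau, Martin, Mottet and Pinsker [3] classified the locally finite feasibility problems definable from the successor on $\mathbf{Z}$, and [5] extended this to the order of $\mathbf{Z}$. Bodirsky, Bonnet and Semanišinová [2] classified the cost functions on $\mathbf{Q}$ that are invariant under all increasing bijections. Maximal tractability of submodular piecewise linear homogeneous functions is shown in [4]. In another direction, Danilov and Koshevoy [7] related polyhedral theories of discrete convexity in a given lattice to unimodular systems.

We prescribe neither the labels nor the group. Let $\operatorname{Aut}\Gamma$ be the group of permutations $\sigma$ of $D$ with $f(\sigma x_1,\dots,\sigma x_k)=f(x_1,\dots,x_k)$ for all $f\in\Gamma$. We call $\Gamma$ *transitive* if $\operatorname{Aut}\Gamma$ has one orbit on $D$, and *quasi-transitive* if it has finitely many. We call $\Gamma$ *coercive* if it contains a function $h:D^2\to\mathbf{Z}_+$ such that

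- **(C1)** $\{y\mid h(x,y)\le\gamma\}$ is finite for all $x\in D$ and $\gamma\in\mathbf{Z}$;
- **(C2)** all members of $\Gamma$ are finite-valued, or $h(x,y)=0$ holds exactly when $x=y$.

A typical $h$ is the distance in a connected locally finite graph.

This paper answers the question for coercive transitive families. Such a family has a separation theorem only if it reduces to L-convex functions on a lattice $\mathbf{Z}^r$ inside $D$, and otherwise its minimization problem is NP-hard. Thus the lattice, its coordinate axes and submodularity all come out as conclusions. We state the results in §2, draw consequences in §3, and give the proofs in §4.

## 2 Results

Maps on labels are applied to tuples componentwise. Our main theorem reads as follows.

**Theorem 2.1** *For a coercive transitive family $\Gamma$, conditions* (a) *to* (d) *are equivalent.*

(a) *Hidden L-convexity* (HLC)*: There are an integer $r\ge0$ and maps $\iota:\mathbf{Z}^r\to D$ and $\pi=(\pi_1,\dots,\pi_r):D\to\mathbf{R}^r$ with $\pi(\iota(p))=p$, such that every $f\in\Gamma$ satisfies*

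$$f(x)\ \ge\ \beta_f+\sum_{\nu=1}^r\overline g_{f,\nu}(\pi_\nu(x_1),\dots,\pi_\nu(x_k)),\qquad x\in D^k, \tag{2.1}$$

*with equality on $\iota(\mathbf{Z}^r)^k$, for some $\beta_f\in\mathbf{Z}_+$ and nonnegative L-convex functions $g_{f,1},\dots,g_{f,r}$.*

(b) *Separation* (SEP)*: For any instances $F,F'$ on $D^n$ with $\gamma=\min(F+F')$ finite, there are $\tau_1,\dots,\tau_n:D\to\mathbf{R}$ such that*

$$F(x)\ \ge\ \sum_{i=1}^n\tau_i(x_i)\ \ge\ \gamma-F'(x),\qquad x\in D^n. \tag{2.2}$$

(c) *Symmetric minimizers* (SYM)*: An instance invariant under a group of permutations of its variables has a minimizer that is constant on each orbit of variables.*

(d) *Exact relaxation* (LP)*: The linear relaxation of every instance is exact.*

*If these conditions fail, $\mathrm{MIN}(\Gamma)$ is NP-hard, even with polynomially bounded weights. If they hold and $\Gamma$ is a translation-invariant family on $D=\mathbf{Z}^d$, then $\pi$ can be chosen linear.* □

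Behind this lies a structure theorem that needs only finitely many orbits. For $p_1,\dots,p_k\in\mathbf{Z}^r$ we denote by $p^\nu\in\mathbf{Z}^k$ the vector of their $\nu$th components.

**Theorem 2.2** *Let $\Gamma$ be coercive and quasi-transitive. Then* SYM *and* LP *are equivalent, and $\mathrm{MIN}(\Gamma)$ is NP-hard if they fail. If they hold, there are integers $r,\rho\ge0$, a finite set $T$ and an injection $\iota:\mathbf{Z}^r\times T\to D$ with the following properties.*

(i) *For $f\in\Gamma$ and $t\in T^k$, the function $f_t(p)=f(\iota(p_1,t_1),\dots,\iota(p_k,t_k))$ is identically $+\infty$ or has the form*

$$f_t(p)=\beta+\sum_{\nu=1}^r g_\nu(p^\nu) \tag{2.3}$$

*with $\beta\in\mathbf{Z}_+$ and nonnegative L-convex functions $g_\nu$.*

(ii) *Every instance in $n$ variables has a minimizer with all labels in $\iota(\{0,\dots,\rho n\}^r\times T)$.* □

**Remark 2.1** The lattice may be a proper part of $D$. On $D=\mathbf{Z}^2$ consider the functions $\|x-y-s\|_\infty$ for $s=(0,0),(1,1),(1,-1)$. They satisfy HLC with $\iota(p)=(p_1+p_2,\,p_1-p_2)$ and $\pi(x)=\frac12(x_1+x_2,\,x_1-x_2)$. With $s=(0,0),(1,0),(0,1)$ instead, the problem is NP-hard by Theorem 3.4. □

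**Remark 2.2** Neither (C1) nor (C2) can be omitted. On $\mathbf{Z}$, the function equal to $1$ for $x=y$ and $0$ otherwise gives a trivial problem but violates SYM. On $\{0,1\}$, the hard constraint $x\ne y$ together with $h=0$ gives bipartiteness testing and also violates SYM. M-convex functions lie outside the scope of the theorems, since they are not closed under addition. □

**Remark 2.3** For finite $D$ we have $r=0$, and Theorem 2.2 gives back Theorem 1.3. The main new point is the structure (2.1) and (2.3) for infinite $D$. Theorem 1.3 is not used in the proofs. □

## 3 Implications

### 3.1 Duality

Condition SEP allows arbitrary real separable functions as separators. It turns out to imply an integral separation theorem of Murota's type.

**Theorem 3.1** *Assume* HLC*. For instances $F,F'$ on $D^n$ with $\gamma=\min(F+F')$ finite, there are $\alpha\in\mathbf{Z}$ and $y_1,\dots,y_n\in\mathbf{Z}^r$ such that*

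$$F(x)\ \ge\ \alpha+\sum_{i=1}^n\langle y_i,\pi(x_i)\rangle\ \ge\ \gamma-F'(x),\qquad x\in D^n.$$

(Proof) For $F$ as in (1.3) put $\beta=\sum_jw_j\beta_{f_j}$ and $G_\nu(p)=\sum_jw_jg_{f_j,\nu}(p_{s_j})$. By (1.1) and (2.1),

$$F(x)\ge\beta+\sum_\nu\overline G_\nu(\pi_\nu(x)), \tag{3.1}$$

with equality on $\iota(\mathbf{Z}^r)^n$. Hence each $G_\nu$ has a nonempty effective domain and is L-convex, and $\min F=\beta+\sum_\nu\min G_\nu$. Define $\beta'$ and $G'_\nu$ likewise from $F'$. The same formula for $F+F'$ gives $\gamma=\beta+\beta'+\sum_\nu\gamma_\nu$, where $\gamma_\nu=\min(G_\nu+G'_\nu)$.

Theorem 1.2 places an integral affine function between $G_\nu$ and $\gamma_\nu-G'_\nu$. By (1.1) it also lies between $\overline G_\nu$ and $\gamma_\nu-\overline{G'_\nu}$. Evaluate at $\pi_\nu(x)$, sum over $\nu$, add $\beta$, and apply (3.1) to $F$ and $F'$. □

### 3.2 Integer and group-valued variables

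On the integers the classification becomes explicit.

**Theorem 3.2** *Let $\Gamma$ be a coercive family on $\mathbf{Z}$ whose members satisfy $f(x+\mathbf{1})=f(x)$. The conditions of Theorem 2.1 hold if and only if*

(i) *every $f\in\Gamma$ is minimized at $\mathbf{0}$, or*

(ii) *there is an integer $m\ge1$ such that, for every $f\in\Gamma$, the function $g(p)=f(mp)$ is L-convex and $f(x)\ge\overline g(x/m)$ for all $x$.*

(Proof) Conditions (i) and (ii) are cases of HLC with $r=0$ and $r=1$. Conversely, assume HLC with $\pi$ linear. Since $\pi(\mathbf{Z})\supseteq\mathbf{Z}^r$, we have $r\le1$. For $r=0$ we obtain (i). For $r=1$ we have $\pi(x)=x/m$ and $\iota(p)=mp$, where $m=\iota(1)$. Replacing $p$ by $-p$ if necessary makes $m$ positive. □

In particular, the class of Favati and Tardella cannot be enlarged by a single nonnegative function.

**Corollary 3.3** *Let $g:\mathbf{Z}^n\to\mathbf{Z}_+\cup\{+\infty\}$ have a nonempty effective domain, and let $\Gamma$ consist of $\tilde g$, $|x-y|$ and $|x-y-1|$. Then* SEP *holds if and only if $g$ is submodular and integrally convex. Otherwise $\mathrm{MIN}(\Gamma)$ is NP-hard.*

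(Proof) The function $|x-y-1|$ excludes (i), and it excludes (ii) with $m\ge2$. For $m=1$ apply Theorem 1.1. □

Next consider assigning elements of a group to the variables so as to fit prescribed differences.

**Theorem 3.4** *Let $D$ be a group generated by a finite set $S$, and let $h$ be a left-invariant integer-valued metric on $D$ with finite balls. Let $\Gamma$ consist of $h$ and the functions $h(xs,y)$ for $s\in S$. Then* SEP *holds if and only if $D$ is free abelian and $h$ is a weighted $\ell_1$-metric in some basis. Otherwise $\mathrm{MIN}(\Gamma)$ is NP-hard.*

(Proof) A weighted $\ell_1$-metric clearly gives HLC. Conversely, assume HLC. After a left translation we have $\iota(0)=1$.

For $s\in S$, the function $h(\iota(p)s,\iota(q))$ attains the value $0$ by (2.1), and it depends only on $q-p$. So there is $v_s$ with $\iota(p+v_s)=\iota(p)s$ for all $p$. As $S$ generates $D$, the same holds for every element of $D$ in place of $s$. Thus the injection $\iota$ is an isomorphism of groups.

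Now (2.1) reads $h(\iota(p),\iota(q))=\sum_\nu\varphi_\nu(q_\nu-p_\nu)$, with $\varphi_\nu$ convex and $\varphi_\nu(0)=0$. Symmetry and the triangle inequality force $\varphi_\nu(t)=\varphi_\nu(1)|t|$. □

### 3.3 Complexity

Suppose the conditions of Theorem 2.2 hold, and restrict the linear relaxation to the labels in (ii). Its value is still $\min F$, and it has polynomially many variables and constraints. For a general $D$ this gives an algorithm provided that the values $f_t(p)$ are supplied. On $\mathbf{Z}^d$ they can be computed, although $\iota$ is obtained nonconstructively.

**Theorem 3.5** *Let $\Gamma$ be a coercive family on $\mathbf{Z}^d$ that is invariant under translation by a sublattice of finite index. Assume that each $f(x)$ is computable in time polynomial in $\|x\|_\infty$. Then $\min F$ is computable in polynomial time if* SYM *holds, and $\mathrm{MIN}(\Gamma)$ is NP-hard otherwise.*

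(Proof) Apply Theorem 2.2. If SYM holds, Lemma 4.14 computes the coefficients of the restricted linear program. Tuples of infinite cost are left out of it, and infeasibility means $\min F=+\infty$. □

## 4 Proofs

Throughout this section $\Gamma$ is coercive and quasi-transitive. The proofs turn on one obstruction, called a *switch* and defined after Lemma 4.3. Let NS denote the condition that there is no switch.

**Proof of Theorem 2.2:** The equivalence follows from the cycle

$$\text{NS}\ \underset{\text{Lemma 4.8}}{\Longrightarrow}\ \text{SYM}\ \underset{\text{Lemma 4.9}}{\Longrightarrow}\ \text{LP}\ \underset{\text{Lemma 4.4}}{\Longrightarrow}\ \text{NS}.$$

Hardness is part of Lemma 4.4. Assertions (i) and (ii) are Lemmas 4.11 and 4.12. □

**Proof of Theorem 2.1:** For transitive $\Gamma$ there is a second cycle

$$\text{NS}\ \underset{\text{Lemma 4.13}}{\Longrightarrow}\ \text{HLC}\ \underset{\text{Theorem 3.1}}{\Longrightarrow}\ \text{SEP}\ \underset{\text{Lemma 4.4}}{\Longrightarrow}\ \text{NS}.$$

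Lemma 4.13 also gives the linearity of $\pi$. □

Several of the tools below have known counterparts. Lemma 4.2 is an analogue of Bodirsky's cores [1], and the functions $u_a$ of Lemma 4.3 appear for finite $D$ in [12]. Switches correspond to the hardness condition of [6, 18]. Lemmas 4.5 and 4.7 adapt the connectivity and exchange ideas of Thapper and Živný [18], and Lemma 4.9 follows [14]. The structure theory is in Lemmas 4.10 to 4.13.

A relation $R\subseteq D^k$ is *definable* if $R=\{x_s\mid x\in\arg\min F\}$ for some index tuple $s$ and some instance $F$ with finite minimum. Definable relations are nonempty and invariant under $\operatorname{Aut}\Gamma$. They include $D^k$ and equality.

**Lemma 4.1** *If $R$ and $R'$ are definable, then so are*

(i) *each image $\{x_s\mid x\in R\}$;*

(ii) *each nonempty conjunction $\{x\in D^n\mid x_s\in R,\ x_{s'}\in R'\}$;*

(iii) *the set of minimizers over $R$ of $\varphi(x)=\min_yF(x,y)$, where $F$ is an instance and $\varphi$ is finite somewhere on $R$.*

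(Proof) Part (i) is clear. For (ii), take defining instances on disjoint variables, identify variables as prescribed, and add. Both summands can be minimal at once, so they are minimal at every minimizer of the sum. For (iii), let $F_R$ and $s$ define $R$, and take $MF_R(z)+F(z_s,y)$ with an integer $M>\min_R\varphi$. □

In particular, nonempty compositions of definable binary relations are definable. An inclusionwise minimal definable relation is called an *atom*.

**Lemma 4.2** *There is a nonempty set $C\subseteq D$ with the following properties.*

(i) *Let $R\subseteq D^{k+l}$ be definable and $a\in C^k$, where $k\ge0$. If $(a,b)\in R$ for some $b\in D^l$, then this holds for some $b\in C^l$.*

(ii) *The group $K=\operatorname{Aut}(\Gamma|_C)$ has finitely many orbits on $C$. Its orbits on $C^k$ are the sets $A\cap C^k$ with $A$ an atom.*

(Proof) Every definable relation contains an atom. Indeed, by (C1) and quasi-transitivity, the minimizers of $\sum_ih(x_1,x_i)$ over it form finitely many orbits of $\operatorname{Aut}\Gamma$. Lemma 4.1 gives three further facts:

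- an atom that meets a definable relation is contained in it;
- each $f\in\Gamma$ is constant on every atom of its arity;
- the image of an atom under $x\mapsto x_s$ is an atom.

Call a set of labels *pure* if every tuple over it lies in an atom. A single label from a unary atom forms a pure set. Let $C$ be a maximal pure set, which exists by Zorn's lemma.

For (i) we may assume $k\ge1$, by adding a dummy coordinate, and $l=1$, by treating one coordinate at a time. Let $A$ be the atom containing $a$. Replace $R$ by the set of minimizers of $h(x_1,y)$ over $\{(x,y)\in R\mid x\in A\}$. It projects onto $A$, so $Y=\{y\mid(a,y)\in R\}$ is nonempty. By (C1), $Y$ is finite.

For a tuple $a'$ over $C$, let $A'$ be the atom containing $(a,a')$. The relation

$$\{(x,x',y)\mid(x,x')\in A',\ (x,y)\in R\}$$

contains an atom, and this atom projects onto $A'$. Hence the set $Y(a')$ of all $y\in Y$ for which $(a,a',y)$ lies in an atom is nonempty. Since $Y(a',a'')\subseteq Y(a')\cap Y(a'')$, all these finite sets have a common element $b$. Then $C\cup\{b\}$ is pure, so $b\in C$.

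For (ii), let $a,a'\in C^k$ lie in one atom. They have the same pattern of equal entries. Given $b\in C$, the atom of $(a,b)$ projects onto the atom of $a$, so by (i) it contains $(a',b')$ for some $b'\in C$. The same holds with $a$ and $a'$ interchanged.

The set $C$ is countable by (C1). A back-and-forth construction therefore extends $a\mapsto a'$ to a permutation of $C$ that keeps every tuple in its atom. This permutation belongs to $K$.

Conversely, (i) shows that the relations definable from $\Gamma|_C$ are exactly the traces on $C$ of those definable from $\Gamma$. So $K$ preserves each $A\cap C^k$. Finally, the unary atoms are disjoint unions of orbits of $\operatorname{Aut}\Gamma$, and so are finite in number. □

By (i), every instance attains its minimum on $C$. Unless stated otherwise, variables now range over $C$ and definability refers to $\Gamma|_C$. All orbits of $K$ on tuples are then definable.

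We next allow constants. A nonempty relation is *available* if it has the form $\{x\mid(c,x)\in R'\}$, with $R'$ definable and $c$ a tuple over $C$. A function is *available* if it is finite-valued and has the form $\min_yF(c,x,y)$ for an instance $F$.

**Lemma 4.3**

(i) *If $R$ is available with constants $c$, then $R^*=\{(\kappa c,\kappa x)\mid\kappa\in K,\ x\in R\}$ is definable.*

(ii) *Singletons are available. Available relations are closed under images, nonempty conjunctions, and passage to the minimizers of a nonnegative rational combination of available functions.*

(iii) *For $a\in C$ there is an available function $u_a$ on $C$ with finite sublevel sets whose only minimizer is $a$.*

(iv) *Let $R=\{(a,a'),(b,b')\}$ be available, with $a\ne b$, $a'\ne b'$ and $(a,b)\ne(a',b')$. Then $R$ is the set of minimizers of an available function on $C^2$.*

(Proof) (i) We have $R^*=R'\cap(Kc\times C^k)$.

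(ii) Singletons come from equality. For the rest, lengthen $c$ so that it serves for all the data, and apply Lemma 4.1 to the relations $R^*$. Instances are $K$-invariant, so a minimum over $R^*$ is attained with the first block equal to $c$.

(iv) Let $F$ and $s$ define $R^*$. The two coordinates are neither constant nor identical on $R$. Hence the last two entries of $s$ differ from each other and from the earlier entries. Substituting $c$ and minimizing over the auxiliary variables gives a function $\psi(x,y)$ whose set of minimizers is $R$. If $\Gamma$ is finite-valued, $\psi$ is available. Otherwise, by (C2), we may take

$$\min_{x',y'}\{\psi(x',y')+h(x,x')+h(y,y')\}.$$

(iii) If $|C|=1$ or $h$ vanishes exactly on the diagonal, take $u_a=h(a,\cdot)$. In the remaining case $\Gamma$ is finite-valued. Choose $c_1\ne a$, and let $c$ list $c_1$ and all $y\ne a$ with $h(c_1,y)=h(c_1,a)$. An element of $K$ that fixes $c$ must fix $a$, and $a$ does not occur in $c$. As in (iv), an instance defining the orbit of $(c,a)$ gives an available function $\psi$ whose only minimizer is $a$. Put $u_a=M\psi+h(a,\cdot)$ with $M>h(a,a)$. □

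An available relation with exactly two elements is an *edge*. An edge of the form $\{(a,b),(b,a)\}$ with $a,b\in C$ is a *switch*.

**Lemma 4.4** *If there is a switch, then $\mathrm{MIN}(\Gamma)$ is NP-hard with polynomially bounded weights, and both* SEP *and* LP *fail.*

(Proof) Take an available function minimized exactly on the switch, and let $c$ list its constants without repetition. Replace $c$ by variables $z$, and add a large multiple of an instance that defines the orbit of $c$. This gives an instance $G$ such that $H(z,x,y)=\min G(z,x,y,\cdot)$ has the following properties. It is finite for $z=c$. It attains its minimum $\mu$ only when $z\in Kc$, and for $z=c$ exactly on the switch. Below, each occurrence of $H$ stands for a copy of $G$ with its own auxiliary variables.

Put $\eta=H(c,a,a)+H(c,b,b)>2\mu$. For a graph $(V,E)$ let $M=\eta|E|+1$, and consider

$$M\sum_{i\in V}H(z,x_i,x_i')+\sum_{ij\in E}\bigl(H(z,x_i,x_j)+H(z,x_i',x_j')\bigr).$$

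Up to an element of $K$, every minimizer has $z=c$ and all pairs $(x_i,x_i')$ in the switch. The minimum is therefore

$$M\mu|V|+\eta|E|-(\eta-2\mu)\operatorname{maxcut}(V,E),$$

which is NP-hard to compute.

Next put $F=H(z,x_1,x_2)$ and $F'=H(z,x_2,x_3)+H(z,x_3,x_1)$. A triangle is not bipartite, so $3\mu<\gamma=\min(F+F')<+\infty$. Each of $F$ and $F'$ has a finitely supported random minimizer in which $z=c$ and each of $x_1,x_2$ is uniform on $\{a,b\}$. No other variable occurs in both. We can thus complete these to random points $\xi,\xi'$ with equal one-dimensional marginals, such that $F(\xi)=\mu$ and $F'(\xi')=2\mu$.

These points give a solution of value $3\mu$ to the relaxation of $F+F'$, so LP fails. Taking expectations in (2.2) would give $\mu\ge\gamma-2\mu$, so SEP fails. □

**Lemma 4.5** *If an available relation is partitioned into nonempty sets $X$ and $Y$, then there is an edge $\{x,y\}$ with $x\in X$ and $y\in Y$.*

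(Proof) Call an available $Q\subseteq X\cup Y$ *mixed* if it meets both parts. For a tuple $x$ put $u_x(z)=\sum_iu_{x_i}(z_i)$. Given a mixed $Q$ and points $x\in Q\cap X$, $y\in Q\cap Y$, let $u^\lambda=(1-\lambda)u_x+\lambda u_y$ for $0\le\lambda\le1$.

The minima of $u^\lambda$ over $Q\cap X$ and over $Q\cap Y$ are attained in finite sets independent of $\lambda$. Their difference is therefore continuous and piecewise linear with rational data. It is negative at $0$ and positive at $1$, so it vanishes at a rational $\lambda\in(0,1)$. For this $\lambda$ the minimizers of $u^\lambda$ over $Q$ form a finite mixed set.

Hence a minimal mixed set $Q$ exists, and on it the function $u^\lambda$ just constructed is constant. Since $y$ is the only minimizer of $u_y$, it is the only maximizer of $u_x$ on $Q$. This holds for every $y\in Q\cap Y$, so $|Q\cap Y|=1$. Likewise $|Q\cap X|=1$. □

**Lemma 4.6** *Let $\{a,b\},\{a',b'\}\subseteq C$ be edges. Let $\psi=\varphi\circ\zeta$, where $\zeta:\{a,b\}\times\{a',b'\}\to C^k$ has an available graph and $\varphi$ is available. Put*

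$$\delta=\psi(a,a')+\psi(b,b')-\psi(a,b')-\psi(b,a').$$

*If $\delta<0$, then $\{(a,a'),(b,b')\}$ is an edge. If $\delta>0$, then $\{(a,b'),(b,a')\}$ is an edge.*

(Proof) Nonnegative rational multiples of $u_a$ and $u_b$ realize every rational difference between the values at $a$ and $b$. The same holds for $a'$ and $b'$. By adding such terms we can arrange $\psi(a,a')=\psi(b,b')$ and $\psi(a,b')=\psi(b,a')$, without changing $\delta$. Minimize over the graph of $\zeta$ and project. □

**Lemma 4.7** *Assume* NS*. Let $R$ be an available relation on which $\sum_lu(x_l)$ is constant for every available function $u$ on $C$. Then $|R|=1$.*

(Proof) Otherwise $R$ contains an edge $\{x,y\}$ by Lemma 4.5. Choose $i$ with $x_i\ne y_i$. The hypothesis for $u=u_{x_i}$ shows that there is $j$ with $x_j\ne y_j$ and $(x_j,y_j)\ne(x_i,y_i)$. By Lemma 4.3(iv), some available $\varphi$ is minimized exactly at $(x_i,x_j)$ and $(y_i,y_j)$. Put

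$$\delta_l=\varphi(x_i,x_l)+\varphi(y_i,y_l)-\varphi(x_i,y_l)-\varphi(y_i,x_l).$$

The hypothesis for $\varphi(x_i,\cdot)$ and $\varphi(y_i,\cdot)$ gives $\sum_l\delta_l=0$. Since $\delta_j<0$, some $\delta_l$ is positive, and then $x_l\ne y_l$. By Lemma 4.6, $\{(x_i,y_l),(y_i,x_l)\}$ is an edge. Its composition with the image $\{(x_l,x_i),(y_l,y_i)\}$ of $\{x,y\}$ is a switch. □

**Lemma 4.8** NS *implies* SYM*, and it implies that $K$ acts freely on $C$.*

(Proof) Let $F$ be invariant under a group $P$ of permutations of its variables. We may assume that $\min F$ is finite. Minimizing $\sum_lu_a(x_l)$ over $\arg\min F$, for any $a\in C$, gives a finite available $P$-invariant set. Let $R$ be a minimal available $P$-invariant subset of it. Each function $\sum_lu(x_l)$ is $P$-invariant, and so is constant on $R$. By Lemma 4.7, $R$ is a single point, which $P$ fixes.

Suppose that $\kappa\in K$ fixes $a$, and let $b\in C$. List the finite set $\{y\mid h(a,y)=h(a,b)\}$ as a tuple $x$. The orbit of $x$ under the stabilizer of $a$ is available, since the orbit of $(a,x)$ is definable. It consists of rearrangements of $x$, so it equals $\{x\}$ by Lemma 4.7. Hence $\kappa b=b$. □

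**Lemma 4.9** SYM *implies* LP*.*

(Proof) Here the labels range over $D$. Consider a solution $(\lambda,\mu)$ of the relaxation of (1.3) with finite value. Without increasing the value, we may assume that it is rational with a common denominator $N$.

Introduce a variable $y_{i,a}$ for each $i$ and each $a\in D^N$ with empirical distribution $\mu_i$. Let $\mathcal{M}_j$ be the set of matrices whose $N$ rows have empirical distribution $\lambda_j$. Writing $A_1,A_2,\dots$ for the columns of $A$, put

$$\hat F(y)=\sum_j\frac{w_j}{|\mathcal{M}_j|}\sum_{A\in\mathcal{M}_j}f_j(y_{s_j(1),A_1},\,y_{s_j(2),A_2},\dots).$$

A multiple of $\hat F$ is an instance. At $y_{i,a}=a_1$, the function $\hat F$ takes the value of $(\lambda,\mu)$. It is invariant under permutations of the $N$ rows, so by SYM it has a minimizer of the form $y_{i,a}=x_i$. Its value there is $F(x)$. Thus the value of the relaxation is at least $\min F$, and the reverse inequality is trivial. □

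In the remaining lemmas we assume NS. Let $T$ be a set of representatives of the orbits of $K$ on $C$. By Lemma 4.8, $\iota(\kappa,t)=\kappa t$ is a bijection from $K\times T$ to $C$. Fix $t_0\in T$ and identify $\kappa$ with the label $\kappa t_0$. Then $K$ is a definable set of labels, on which $K$ acts by left multiplication.

**Lemma 4.10** *The group $K$ is free abelian. It has a basis $B$ such that $\{0,v\}$ is an edge for every $v\in B$.*

(Proof) We begin in multiplicative notation. If $Y\subseteq K$ is available, then so is $\{(x,y)\in K^2\mid y\in xY\}$, by Lemma 4.3(i) applied to $\{1\}\times Y$. Hence the product $XY$ of available subsets of $K$ is available. Put

$$\Sigma=\{v\in K\mid\{1,v\}\text{ is an edge}\}.$$

This set is closed under inversion and conjugation. It generates $K$, since otherwise Lemma 4.5 would give an edge leaving the subgroup it generates.

*Step 1: No three edges in $K$ form a triangle.* Suppose that $\{a,b\}$, $\{b,c\}$ and $\{a,c\}$ are edges. The pairs $(x,y)\in\{a,c\}\times\{b,c\}$ with $y\in x\{1,a^{-1}b\}$ are exactly $(a,b)$ and $(c,c)$. By this and the same argument with the letters permuted,

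$$\{(a,b),(c,c)\},\qquad\{(b,b),(c,a)\},\qquad\{(b,c),(a,a)\}$$

are edges. Their composition is the switch $\{(a,c),(c,a)\}$. Considering the labels $1,v,vw$, we conclude that

$$v,w\in\Sigma\ \Longrightarrow\ vw\notin\Sigma. \tag{4.1}$$

*Step 2: $K$ is abelian.* Suppose that $v,w\in\Sigma$ do not commute. The following three sets are available:

$$\begin{aligned}
\{1,v\}\{1,w\}&=\{1,\ v,\ w,\ vw\},\\
\{1,w\}\{1,w^{-1}vw\}&=\{1,\ w,\ w^{-1}vw,\ vw\},\\
\{1,vwv^{-1}\}\{1,v\}&=\{1,\ v,\ vwv^{-1},\ vw\}.
\end{aligned}$$

The second omits $v$ and the third omits $w$. So their intersection is $\{1,vw\}$ with $vw\ne1$, contrary to (4.1). From now on we write $K$ additively.

*Step 3: There are no relations.* If $v\in\Sigma$ and $2v=0$, then the orbit of $(0,v)$ meets $\{0,v\}^2$ in a switch. So $v\ne-v$, and we let $B$ contain one element of each pair $\pm v$ in $\Sigma$.

A nontrivial integer relation in $B$ gives an equation $v_1+\dots+v_m=0$ with $m\ge1$ and $v_i\in\Sigma$, in which no two terms are opposite. Take such an equation with $m$ least. Then $m\ge3$. The available sets

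$$X=\{0,v_1\}+\{0,v_2\},\qquad Y=\{0,-v_3\}+\dots+\{0,-v_m\}$$

both contain $0$ and $v_1+v_2\ne0$. Neither $v_1$ nor $v_2$ lies in $Y$, as that would give a shorter equation. Hence $X\cap Y=\{0,v_1+v_2\}$, contrary to (4.1). □

For $p\in K^k$ and $v\in B$, let $p^v\in\mathbf{Z}^k$ be the vector of the coefficients of $v$ in $p_1,\dots,p_k$. We call it the *$v$-layer* of $p$.

**Lemma 4.11** *The basis $B$ is finite, and Theorem 2.2*(i) *holds with $K=\mathbf{Z}^r$, $r=|B|$. Each $g_\nu$ in* (2.3) *is a pointwise limit of finite-valued L-convex functions.*

(Proof) First let $\varphi$ be a $K$-invariant available function on $C^k$. For $t\in T^k$ put $\varphi_t(p)=\varphi(\iota(p_1,t_1),\dots,\iota(p_k,t_k))$. Let $\Delta_{i,v}$ be the forward difference obtained by adding $v\in B$ to $p_i$. We claim that

$$\Delta_{i,v}\Delta_{j,v}\varphi_t\le0\quad(i\ne j),\qquad\quad\Delta_{i,v}\Delta_{j,w}\varphi_t=0\quad(v\ne w;\ \text{all }i,j). \tag{4.2}$$

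Fix $p$ and $(i,v)\ne(j,w)$. For $y\in\{0,v\}$ and $y'\in\{0,w\}$, let $\zeta(y,y')$ be the tuple of labels obtained by adding $y$ to $p_i$ and $y'$ to $p_j$.

The graph of $\zeta$ is available. Indeed, constants are available, and the graph of $y\mapsto\iota(p_i+y,t_i)$ is an orbit of $K$. If $i=j$, then $v\ne w$, and we first form $y+y'$ as the only element of $(y+\{0,w\})\cap(y'+\{0,v\})$. So Lemma 4.6 applies with $\delta=\Delta_{i,v}\Delta_{j,w}\varphi_t(p)$.

For $v=w$, a positive $\delta$ gives the switch $\{(0,v),(v,0)\}$. This proves the first part of (4.2).

Now fix $v\ne w$. If $\delta$ took both signs as $i,j,p$ vary, then $\{(0,0),(v,w)\}$ and $\{(0,w),(v,0)\}$ would both be edges. Composing one with the inverse of the other would give a switch. So all these differences have the same weak sign. On the other hand, $\Delta_{j,w}\varphi_t$ is unchanged when $v$ is added to all of $p_1,\dots,p_k$. Make these additions one at a time, starting with $p_i$. The $k$ increments have the same weak sign and sum to zero, so the first one vanishes. This proves (4.2).

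By the second part of (4.2), differences within one layer do not depend on the other layers. Hence for any $q\in K^k$,

$$\varphi_t(p)=\varphi_t(q)+\sum_{v\in B}\bigl[\varphi_t(q\text{ with its }v\text{-layer replaced by }p^v)-\varphi_t(q)\bigr]. \tag{4.3}$$

Only the finitely many $v$ with $p^v\ne q^v$ contribute. As a function of $p^v$, each bracket is submodular by the first part of (4.2), and it is invariant under adding $\mathbf{1}$. So it is L-convex.

Let $f\in\Gamma$ with $f_t\not\equiv+\infty$, and choose a minimizer $q=q(f,t)$ of $f_t$. If $f$ is finite-valued, apply (4.3) to $\varphi=f$. Otherwise apply it to

$$f^M(x)=\min_y\Bigl\{f(y)+M\sum_ih(x_i,y_i)\Bigr\}$$

and let $M\to\infty$, noting that $\min(f,M)\le f^M\le f$ by (C2). In both cases

$$f_t(p)=f_t(q)+\sum_{v\in B}g_v(p^v),\qquad g_v\ge0=g_v(q^v),$$

where $g_v$ is a pointwise limit of finite-valued L-convex functions and so is L-convex.

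Finally, there are only finitely many points $q(f,t)$. If $B$ were infinite, some $v\in B$ would have $q(f,t)^v=0$ for all $f$ and $t$. Deleting the $v$-component of every label would then increase no member of $\Gamma$. This operation would map minimizers to minimizers, and hence each definable relation into itself. But the orbit of $(0,v)$ is definable and does not contain $(0,0)$. □

**Lemma 4.12** *Theorem 2.2*(ii) *holds.*

(Proof) Let $\rho$ bound all differences between two entries of a layer of a point $q(f,t)$. Take a minimizer in $C^n$ of an instance with finite minimum, and keep its $T$-components fixed. Suppose that in some layer a nonempty proper subset of the variables exceeds all the others by more than $\rho$. We show that lowering these variables by $1$ in this layer increases no term.

Consider a term $g(p)$ of this layer, and let $q$ be the corresponding layer of $q(f,t)$, so that $q$ minimizes $g$. Let $X$ be the set of arguments to be lowered, with characteristic vector $\chi_X$. We may assume that $X$ is neither empty nor the whole set. Then $p-q$ is larger at every place in $X$ than at any place outside. Decomposition into level sets gives

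$$p-\chi_X=q+\alpha\mathbf{1}+\chi_{Y_1}+\dots+\chi_{Y_l},$$

where $\alpha\in\mathbf{Z}$ and each $Y_i$ contains $X$ or is contained in $X$. For such a set $Y$ and any $z$, (1.2) gives

$$g(z+\chi_X+\chi_Y)+g(z)\ge g(z+\chi_X)+g(z+\chi_Y).$$

For finite-valued $g$ these inequalities add up to the parallelogram inequality (cf. [15])

$$g(p)+g(q)\ge g(p-\chi_X)+g(q+\chi_X).$$

It passes to pointwise limits, and so holds for our $g$. As $q$ is a minimizer, $g(p-\chi_X)\le g(p)$.

Repeat until no such gap remains, and translate each layer so that its least entry is $0$. All entries then lie between $0$ and $\rho n$. □

**Lemma 4.13** *If $\Gamma$ is transitive, then* HLC *holds. If $\Gamma$ is translation-invariant on $D=\mathbf{Z}^d$, then $\pi$ can be chosen linear.*

(Proof) The only unary atom is $D$, so $|T|=1$ and $C=\iota(\mathbf{Z}^r)$. Put $o=\iota(0)$. Using (2.3), define for $b_1,\dots,b_k\in\mathbf{R}^r$

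$$\overline f(b)=\beta+\sum_\nu\overline g_\nu(b^\nu)=\int_0^1f(\iota\lfloor b_1+\theta\mathbf{1}\rfloor,\dots,\iota\lfloor b_k+\theta\mathbf{1}\rfloor)\,d\theta. \tag{4.4}$$

This function is nonnegative and translation-invariant. By Theorem 1.1 it is convex and lower semicontinuous. Let $\Pi$ be the set of maps $\pi:D\to\mathbf{R}^r$ such that

$$\pi(o)=0,\qquad\overline f(\pi(x))\le f(x)\quad(f\in\Gamma,\ x\in\operatorname{dom}f\subseteq D^k). \tag{4.5}$$

By (C1) and (4.4), a bound on $\overline h(0,\pi(a))$ confines $\pi(a)$ to a compact set. So $\Pi$ is convex and compact in the product topology.

To show that $\Pi\ne\emptyset$, it suffices by compactness to satisfy the inequalities with $x$ over a finite set $U\ni o$. Index them by pairs $(f_j,x^j)$ for $j=1,\dots,m$, and put

$$W=\{\xi\in\mathbf{R}^m\mid\text{some }\pi:U\to\mathbf{R}^r\text{ with }\pi(o)=0\text{ has }\overline f_j(\pi(x^j))\le\xi_j\text{ for all }j\}.$$

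This set is convex, upward closed and contained in $\mathbf{R}_+^m$. It is closed, because the inequalities for $h$ are among those listed.

Suppose that $\xi^0=(f_j(x^j))_j$ is not in $W$. Then $\inf_W\langle w,\xi\rangle>\langle w,\xi^0\rangle$ for some $w\ge0$. By increasing $w$ slightly and scaling, we make it positive and integral. The instance $\sum_jw_jf_j(y_{x^j})$, with variables indexed by $U$, has value $\langle w,\xi^0\rangle$ at $y_a=a$. It has a minimizer in $C^U$, and after applying an element of $K$ we have $y_o=o$. Then $\pi(a)=\iota^{-1}(y_a)$ gives $\xi\in W$ with $\langle w,\xi\rangle\le\langle w,\xi^0\rangle$, a contradiction.

Next we show that every $\pi\in\Pi$ satisfies $\pi(\iota(p))=p$. Let $F$ define the orbit of $(o,\iota(p))$, and let $x$ be a minimizer of $F$ that yields this pair. By (4.4) and (4.5), the point $(\iota\lfloor\pi(x_i)+\theta\mathbf{1}\rfloor)_i$ minimizes $F$ for almost all $\theta$. For these $\theta$ we have

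$$\lfloor\pi(\iota(p))+\theta\mathbf{1}\rfloor-\lfloor\pi(o)+\theta\mathbf{1}\rfloor=p.$$

Integration gives $\pi(\iota(p))=p$. Equality in (2.1) on $C^k$ follows, and HLC is proved.

In the translation-invariant case we may translate $C$ so that $o=0$. The maps $\pi\mapsto\pi(\cdot+s)-\pi(s)$ for $s\in\mathbf{Z}^d$ are commuting continuous affine maps of $\Pi$ into itself. By the Markov–Kakutani theorem they have a common fixed point, and a common fixed point is additive. □

**Lemma 4.14** *Under the hypotheses of Theorem 3.5, $f_t(p)$ is computable in time polynomial in $\|p\|_\infty$.*

(Proof) Here atoms and definability refer to $D=\mathbf{Z}^d$. Let $\Lambda$ be the given sublattice. For $v\in\pm B$, let $A_v$ be the atom containing $(t_0,\iota(v,t_0))$. For $t\in T$, let $A_t$ be the atom containing $(t_0,t)$. The function $h$ is constant on each of these finitely many atoms. By (C1), each of them is finite modulo $\Lambda$ and can be stored in a fixed table.

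For $q\in\mathbf{Z}^r$ and $t\in T$, let $R_{q,t}$ be the composition of the relations $A_v$ along a shortest lattice path from $0$ to $q$, followed by $A_t$. The set $\{x\mid(z,x)\in R_{q,t}\}$ lies within distance $O(1+\|q\|_\infty)$ of $z$. It can be computed step by step in polynomial time. By Lemma 4.2(i), $R_{q,t}\cap C^2$ is the $K$-orbit of $(t_0,\iota(q,t))$.

Hence the definable relation

$$Q=\{(z,x_1,\dots,x_k)\mid(z,x_i)\in R_{p_i,t_i}\text{ for all }i\}$$

meets $C^{k+1}$ in a single orbit, on which $f(x)=f_t(p)$. By Lemmas 4.1(iii) and 4.2(i), the minimum of $f(x)$ over $Q$ equals $f_t(p)$. To find it, we let $z$ run through representatives of $\mathbf{Z}^d/\Lambda$ and examine polynomially many tuples $x$. □
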